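\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\tail}{\overline\Phi}

\title{Talagrand's Logarithmic Gain in Gross's Hypercontractivity Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let \((P_t)\) be a symmetric Markov semigroup on a probability space, or a
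completely positive one on a matrix algebra with its normalized trace. Assume
only the logarithmic Sobolev inequality \(\Ent(g^2)\le2\cE(g)\). We prove that
for \(\tau>0\), \(1<p<\infty\), \(q=1+(p-1)e^{2\tau}\ne2\) and \(f\ge0\),
\[
  \mu\{P_\tau f>\eta\|f\|_p\}\le\frac{C_{p,\tau}}{\eta^q\sqrt{\log\eta}},
  \qquad \eta\ge e.
\]
Thus the factor \(\sqrt{\log\eta}\) of Talagrand's convolution conjecture is
present in Gross's theorem, with no product structure or curvature bound. We
deduce that every set has noise stability at most \(C_\tau\) times that of a
Gaussian half-space of the same measure. The same comparison holds for pairs
of sets whose logarithmic sizes stay away from one critical ratio. The
restrictions are necessary in this generality: at \(p=1\) there is no gain,
and at \(q=2\) the gain is at most \((\log\eta)^{1/6}\).
\end{abstract}

\tableofcontents

\section{Introduction}

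Gross's theorem \cite{Gross} states that a symmetric Markov semigroup which
satisfies the logarithmic Sobolev inequality with the Gaussian constant is
hypercontractive:
\[
  \|P_\tau f\|_q\le\|f\|_p,\qquad q=1+(p-1)e^{2\tau}.
\]
Markov's inequality then gives \(\mu\{P_\tau f>\eta\|f\|_p\}\le\eta^{-q}\).
For the Ornstein--Uhlenbeck semigroup, exponential functions give equality of
the norms, but their tails are smaller than \(\eta^{-q}\) by a factor of order
\(\sqrt{\log\eta}\) or more. Talagrand \cite{Talagrand} conjectured that on
the Boolean cube every function gains this factor at the endpoint \(p=q=1\).

The Gaussian version of the conjecture was studied in \cite{BBBOW} and proved
by Eldan and Lee \cite{EldanLee} and Lehec \cite{Lehec}. On the cube, Chen
\cite{Chen} proved it up to a factor \((\log\log\eta)^{3/2}\). Xiang and Zhang
\cite{XiangZhang} reduced the loss to \(\log\log\eta\) by localizing Chen's
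coupling estimate on layers, and Lu, Guo and Fang \cite{LuGuoFang} removed it.
Shaposhnikov \cite{Shaposhnikov} found a short proof, and Marsh \cite{Marsh}
treated tensor powers of finite Markov chains. These arguments use the
Gaussian or product structure of the space. We ask how much of the phenomenon
follows from the logarithmic Sobolev inequality alone, and we show that the
full gain does whenever \(p>1\) and \(q\ne2\).

This has an isoperimetric consequence. Put \(\rho=e^{-\tau}\). For a set \(A\)
of measure \(a\), hypercontractivity gives the small-set expansion bound
\cite{KKL}
\[
  \E[\1_AP_\tau\1_A]\le a^{2/(1+\rho)}.
\]
In Gauss space, Borell \cite{Borell} proved that half-spaces maximize the left
side. For small \(a\) their stability has the smaller order
\[
  a^{2/(1+\rho)}\Bigl(\log\frac1a\Bigr)^{-\rho/(1+\rho)}.
\]
Borell's theorem extends to strongly log-concave measures \cite{Ledoux}. On
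the cube it holds up to an additive error for sets with small influences
\cite{MOO,EMR}, and Yu \cite{Yu} proved the corresponding bound on the
level-one Fourier weight for all sufficiently small sets. We obtain the
Gaussian order for every set and every semigroup satisfying Gross's
hypothesis. We are not aware of a published bound of this order that uses
neither a curvature assumption nor an influence assumption.

Our starting point is the plan of \cite{Chen,XiangZhang}. There, the mass of
\(P_tf\) spends time \(O(1/L)\) in a layer at height \(e^L\), and a
perturbation argument, localized on layers, turns this into an estimate at a
fixed time. Their perturbation is a coupling built from the coordinates of the
cube. We perturb the time parameter in the complex plane instead. The proof
has three steps. First, hypercontractivity survives a shift of time by
\(i\delta\) with a loss of order \(\delta^2\). Second, Cauchy's estimate on a
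circle of radius \(L^{-1/2}\) bounds the Dirichlet energy of a suitable
truncation of \(P_\tau f\) by an explicit term of order \(L\), with an error
of order \(\sqrt L\). Third, the logarithmic Sobolev inequality bounds the
same energy from below. The leading terms of the two bounds cancel, apart from
a positive multiple of \(L\) times the mass near the level \(\eta\). That mass
is therefore \(O(L^{-1/2})\).

\subsection{Preliminaries}

\subsubsection*{The two settings}

In the \emph{classical setting}, \((\Omega,\mu)\) is a probability space and
\(\E\) is integration against \(\mu\). In the \emph{matrix setting}, functions
are complex \(d\times d\) matrices and \(\E=\operatorname{tr}/d\). There, a set
\(A\) means a subspace, \(\1_A\) is its orthogonal projection, and
\(\mu(A)=\E\1_A\). For \(u\ge0\) we put
\(\mu\{u>\lambda\}=\E\1_{(\lambda,\infty)}(u)\). In both settings,
\[
  \langle v,u\rangle=\E[v^*u],\qquad |u|=(u^*u)^{1/2},\qquad
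  \|u\|_p^p=\E|u|^p,\qquad \Ent(u)=\E[u\log u]-\E u\log\E u.
\]

A \emph{symmetric Markov semigroup} is a strongly continuous semigroup
\(P_t=e^{t\cL}\) of self-adjoint, positivity preserving contractions of
\(L^2\) with \(P_t1=1\). In the matrix setting we require each \(P_t\) to be
completely positive. The Dirichlet form is
\[
  \cE(g)=\lim_{s\downarrow0}s^{-1}\langle g,(1-P_s)g\rangle\in[0,\infty].
\]
Our standing hypothesis is
\begin{equation}\label{eq:LSI}
  \Ent(g^2)\le2\cE(g)\qquad\text{for all }0\le g\in L^2. \tag{LS}
\end{equation}
Any other logarithmic Sobolev constant reduces to this one by rescaling time.
The Ornstein--Uhlenbeck semigroup, the Boolean heat semigroup and the
depolarizing semigroup on \(n\) qubits satisfy \eqref{eq:LSI}; see
Lemma~\ref{app:examples}.

\subsubsection*{The hypercontractive exponents}

For \(r>1\) put
\[
  c_r=\frac{2\sqrt{r-1}}r,\qquad\text{so that}\qquad
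  1-c_r^2=\Bigl(1-\frac2r\Bigr)^2.
\]
Given \(p>1\), write \(q(s)=1+(p-1)e^{2s}\). If \(p-1=e^{2s_0}\), then
\(c_{q(s)}=1/\cosh(s+s_0)\). It follows that
\begin{equation}\label{eq:exponents}
  \frac{d}{ds}\frac1{q(s)}=-\frac{c_{q(s)}^2}2,\qquad
  \Bigl|\frac{d^2}{ds^2}\frac1{q(s)}\Bigr|\le1,\qquad
  c_{q(s)}\le e^{|s-s'|}c_{q(s')},\qquad
  q(s)\le\frac4{c_{q(s)}^2}.
\end{equation}
Once \(\tau\) is fixed, we write \(q=q(\tau)\) and \(\kappa=c_q^2\).

\subsubsection*{An elementary energy estimate}

The next lemma is the Stroock--Varopoulos inequality \cite{Stroock,Varopoulos}.
We include the proof because it covers both settings.

\begin{lemma}[Energy comparison]\label{lem:SV}
Let \(h\) be nondecreasing and Lipschitz on \([0,\infty)\), and let
\(k(y)=\int_0^y\sqrt{h'}\). If \(u\ge0\) is bounded and lies in the domain of
\(\cL\), then \(\cE(k(u))\le-\E[h(u)\cL u]\).
\end{lemma}

\begin{proof}
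Let \(T=P_s\). Suppose first that \(u=\sum_ax_ae_a\), where the \(e_a\) are
finitely many indicators with sum \(1\). The numbers \(w_{ab}=\E[e_bTe_a]\)
are nonnegative and symmetric, and \(\sum_bw_{ab}=\E e_a\). Hence, for real
functions \(\phi,\psi\),
\begin{equation}\label{eq:two-point-form}
  \langle\phi(u),(1-T)\psi(u)\rangle
  =\frac12\sum_{a,b}w_{ab}\bigl(\phi(x_a)-\phi(x_b)\bigr)
  \bigl(\psi(x_a)-\psi(x_b)\bigr).
\end{equation}
By Cauchy--Schwarz,
\begin{equation}\label{eq:CS}
  (k(x)-k(y))^2\le(x-y)(h(x)-h(y)).
\end{equation}
So \(\langle k(u),(1-T)k(u)\rangle\le\langle h(u),(1-T)u\rangle\). This
extends to all bounded \(u\ge0\) by uniform approximation. Divide by \(s\) and
let \(s\downarrow0\).
\end{proof}

\subsection{The main results and reduction to a fixed-time estimate}

Constants depend only on their subscripts and may change from line to line.
In particular, they never depend on the space or on the semigroup. The first
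two theorems hold in both settings.

\begin{theorem}[Logarithmic gain]\label{thm:main}
Let \((P_t)\) be a symmetric Markov semigroup satisfying \eqref{eq:LSI}. Let
\(\tau>0\) and \(1<p<\infty\), and suppose that \(q=1+(p-1)e^{2\tau}\ne2\).
Then for every \(0\le f\in L^p\) and every \(\eta\ge e\),
\[
  \mu\{P_\tau f>\eta\|f\|_p\}\le\frac{C_{p,\tau}}{\eta^q\sqrt{\log\eta}}.
\]
\end{theorem}

The order is optimal. For the Ornstein--Uhlenbeck semigroup on \(\R\), take
\(f(x)=\exp(\nu e^\tau x)\) and \(\eta=e^{q\nu^2/2}\) with \(\nu\) large. The
set on the left is then \((q\nu,\infty)\), and its Gaussian measure has order
\(\eta^{-q}/\sqrt{\log\eta}\).

Let \(\tail\) be the standard Gaussian tail function. For standard Gaussian
variables \(Z_1,Z_2\) with correlation \(\rho\), put
\[
  \Lambda_\rho(a,b)=\Pp\{Z_1>\tail^{-1}(a),\ Z_2>\tail^{-1}(b)\}.
\]
In Gauss space, Borell's theorem gives \eqref{eq:two-set} below for all pairs
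of sets, with constant \(1\).

\begin{theorem}[Gaussian comparison]\label{thm:borell}
Let \((P_t)\) be a symmetric Markov semigroup satisfying \eqref{eq:LSI}, let
\(\tau,\eps>0\), and put \(\rho=e^{-\tau}\). Let \(A,B\) be sets with measures
\(1>a\ge b>0\). If
\begin{equation}\label{eq:noncritical}
  \Bigl|\frac{\log b}{\log a}-\cosh^2\tau\Bigr|\ge\eps,
\end{equation}
then
\begin{equation}\label{eq:two-set}
  \E[\1_AP_\tau\1_B]\le C_{\tau,\eps}\,\Lambda_\rho(a,b).
\end{equation}
In particular, \(\E[\1_AP_\tau\1_A]\le C_\tau\Lambda_\rho(a,a)\) for every set
\(A\). For \(a\le1/2\) one has
\begin{equation}\label{eq:sse}
  \E[\1_AP_\tau\1_A]\le
  C_\tau\,a^{2/(1+\rho)}\Bigl(\log\frac1a\Bigr)^{-\rho/(1+\rho)}.
\end{equation}
\end{theorem}

By the central limit theorem, Hamming balls whose measure tends to \(a\) have
stability tending to \(\Lambda_\rho(a,a)\) as \(n\to\infty\). Their indicators
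are also diagonal projections on \(n\) qubits. So for depolarizing noise,
Theorem~\ref{thm:borell} determines the dimension-free supremum of the
stability of a subspace of relative dimension at most \(a\), up to the factor
\(C_\tau\).

The restrictions in the two theorems cannot be removed.

\begin{theorem}[Exceptional cases]\label{thm:exceptions}
Fix \(\tau>0\). There is \(c_\tau>0\) such that each of \textup{(i)} and
\textup{(ii)} occurs for arbitrarily large \(\eta\), with a classical
symmetric Markov semigroup satisfying \eqref{eq:LSI} and a function
\(f\ge0\), both depending on \(\eta\).
\begin{enumerate}[label=\textup{(\roman*)}]
\item At \(p=q=1\): \(\ \mu\{P_\tau f>\eta\|f\|_1\}\ge c_\tau\eta^{-1}\).
\item At \(p=1+e^{-2\tau}\), \(q=2\):
\(\ \mu\{P_\tau f>\eta\|f\|_p\}\ge c_\tau\eta^{-2}(\log\eta)^{-1/6}\).
\end{enumerate}
Moreover, if \eqref{eq:noncritical} is dropped, then \eqref{eq:two-set} does
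not hold with any constant depending only on \(\tau\).
\end{theorem}

Theorems~\ref{thm:main} and~\ref{thm:borell} both come from the following
estimate. Its constant does not depend on \(p\), which matters for pairs of
sets. Put \(K_\tau=8e^{2\tau}/\tau\).

\begin{proposition}[Fixed-time estimate]\label{prop:AC}
Assume \eqref{eq:LSI}. Let \(\tau>0\), \(1<p<\infty\) and \(0<\eps\le1\), and
suppose that
\begin{equation}\label{eq:range}
  |q-2|\ge\eps,\qquad
  \sqrt L\ge\max\Bigl\{\frac{K_\tau}\kappa,\frac{16}\eps\Bigr\}.
\end{equation}
If \(f\ge0\) and \(\|f\|_p\le1\), then
\[
  \mu\{P_\tau f>2e^{L/q}\}\le\frac{C_\tau}{\eps^4}\,\frac{e^{-L}}{\sqrt L}.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main} from Proposition~\ref{prop:AC}]
Normalize \(\|f\|_p=1\), and take \(\eps=\min\{1,|q-2|\}\) and
\(L=q\log(\eta/2)\). Condition \eqref{eq:range} holds once \(\eta\) exceeds a
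threshold depending only on \(p\) and \(\tau\), and then the proposition gives
the claim. Below that threshold, Gross's theorem and Markov's inequality
suffice.
\end{proof}

\paragraph{Organization.}
Section~\ref{sec:complex} proves hypercontractivity at complex times.
Section~\ref{sec:energy} contains the localized energy estimate, and
Section~\ref{sec:proof} proves Proposition~\ref{prop:AC}.
Theorems~\ref{thm:borell} and~\ref{thm:exceptions} are proved in
Sections~\ref{sec:borell} and~\ref{sec:exceptions}.
Section~\ref{sec:discussion} lists what is left open. The appendix states the
results that we quote.

\section{Hypercontractivity at complex times}\label{sec:complex}

The spectral theorem defines \(P_z\) on \(L^2\) for \(\Re z>0\). Complex
hypercontractivity for the two-point and Gaussian semigroups was studied by
Weissler \cite{Weissler}. We need a version for general semigroups, but only
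near the real axis. It rests on the following variant of the numerical range
estimate of Liskevich and Perelmuter \cite{LP}. For \(r>1\), write
\(u^\sharp=u|u|^{r-2}\) and \(N_r=c_r^{-2}-1\).

\begin{lemma}[Rotated energy comparison]\label{lem:rotated}
Let \(T=P_s\), \(r>1\) and \(\theta\in\R\), with \(\theta^2N_r\le1\). For
complex \(u\in L^r\), put \(g=|u|^{r/2}\) and \(\tilde g=|u^*|^{r/2}\). Then
\[
  \Re\bigl[(1+i\theta)\langle u^\sharp,(1-T)u\rangle\bigr]
  \ge(1-\theta^2N_r)\,c_r^2\,
  \frac{\langle g,(1-T)g\rangle+\langle\tilde g,(1-T)\tilde g\rangle}2.
\]
\end{lemma}

\begin{proof}
\emph{A scalar inequality.}
For \(x,y\ge0\), let \(S=xy^{r-1}+x^{r-1}y\) and \(D=xy^{r-1}-x^{r-1}y\). We
claim that
\begin{equation}\label{eq:scalar}
  x^r+y^r-\sqrt{S^2+\theta^2D^2}
  \ge(1-\theta^2N_r)\,c_r^2\,(x^{r/2}-y^{r/2})^2.
\end{equation}
Put \(R=x^r+y^r-S=(x-y)(x^{r-1}-y^{r-1})\). As in \eqref{eq:CS},
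\(R\ge c_r^2(x^{r/2}-y^{r/2})^2\). This settles the case \(D=0\). Otherwise
\(r\ne2\), and by homogeneity we may take \(x=e^{\xi}\), \(y=e^{-\xi}\). With
\(m=r-2\) we have \(S=2\cosh m\xi\), \(|D|=2|\sinh m\xi|\) and
\(R=2(\cosh r\xi-\cosh m\xi)\). Since \(|m|<r\), comparison of power series
gives \(\cosh r\xi-1\ge(r/m)^2(\cosh m\xi-1)\). Also \((r/m)^2-1=1/N_r\).
Therefore
\[
  \frac{D^2}{2S}=\frac{\sinh^2m\xi}{\cosh m\xi}\le2(\cosh m\xi-1)\le N_rR.
\]
Now \(\sqrt{S^2+\theta^2D^2}\le S+\theta^2D^2/(2S)\) yields \eqref{eq:scalar}.

\smallskip\noindent\emph{Reduction to two points.}
In the classical setting both sides are continuous on \(L^r\), so we may take
\(u\) simple. Write \(u=\sum_ax_av_a\) with \(x_a\ge0\), where the \(v_a\) are
unimodular multiples of the indicators of a finite partition. In the matrix
setting use a singular value decomposition \(u=\sum_ax_av_a\), where
\(v_a=\xi_a\chi_a^*\) for orthonormal bases \((\xi_a)\) and \((\chi_a)\). In
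both cases put \(e_a=v_a^*v_a\), \(\tilde e_a=v_av_a^*\), and
\[
  z_{ab}=\langle v_b,Tv_a\rangle,\qquad
  w_{ab}=\tfrac12\bigl(\E[e_bTe_a]+\E[\tilde e_bT\tilde e_a]\bigr).
\]
Then \(z_{ba}=\overline{z_{ab}}\), \(w_{ba}=w_{ab}\), and
\(\sum_bw_{ab}=\E e_a\). Moreover \(|z_{ab}|\le w_{ab}\). In the classical
setting this is an equality. In the matrix setting write
\(Tv=\sum_jM_jvM_j^*\). Then
\(z_{ab}=d^{-1}\sum_j(\xi_b^*M_j\xi_a)\overline{(\chi_b^*M_j\chi_a)}\), and
the bound follows from the inequality of arithmetic and geometric means.

Let \(S_{ab},D_{ab}\) be the quantities above for \((x,y)=(x_a,x_b)\). Since
\(u^\sharp=\sum_bx_b^{r-1}v_b\), symmetrizing in \(a,b\) gives
\[
  \Re\bigl[(1+i\theta)\langle u^\sharp,(1-T)u\rangle\bigr]
  =\frac12\sum_{a,b}\Bigl(w_{ab}(x_a^r+x_b^r)
  -S_{ab}\Re z_{ab}+\theta D_{ab}\Im z_{ab}\Bigr).
\]
Each summand is at least
\(w_{ab}\bigl(x_a^r+x_b^r-(S_{ab}^2+\theta^2D_{ab}^2)^{1/2}\bigr)\). Apply
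\eqref{eq:scalar}, and then apply \eqref{eq:two-point-form} to
\(g=\sum_ax_a^{r/2}e_a\) and to \(\tilde g=\sum_ax_a^{r/2}\tilde e_a\).
\end{proof}

\begin{lemma}[Quadratic loss off the real axis]\label{lem:complex}
Assume \eqref{eq:LSI}. Let \(\zeta\in\mathbb C\) satisfy
\(|\zeta|\le\kappa/K_\tau\), and put
\[
  s_\zeta=\tau+\Re\zeta-\frac{K_\tau|\zeta|^2}\kappa.
\]
Then \(|s_\zeta-\tau|\le2|\zeta|\), and
\(\|P_{\tau+\zeta}f\|_{q(s_\zeta)}\le\|f\|_p\) for every bounded \(f\).
\end{lemma}

\begin{proof}
The first assertion is immediate. Since \(|\zeta|\le\tau/8\), we can write
\(\tau+\zeta=s_1(1+i\theta)\) with \(\tau/2\le s_1\le2\tau\) and
\(|\theta|\le2|\zeta|/\tau\). Put \(\lambda=s_\zeta/s_1\in(0,1]\). We run
Gross's argument along a ray, with
\[
  u_s=P_{s(1+i\theta)}f,\qquad r=r(s)=q(\lambda s),\qquad 0\le s\le s_1.
\]
By \eqref{eq:exponents}, \(N_r\le c_r^{-2}\le e^{2\tau}/\kappa\) on this
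interval. Hence
\begin{equation}\label{eq:lambda}
  \theta^2N_r\le\frac{4e^{2\tau}|\zeta|^2}{\tau^2\kappa}
  =\frac{K_\tau|\zeta|^2}{2\tau\kappa}\le1-\lambda.
\end{equation}

Let \(Q=2q(2\tau)\), which exceeds \(2\) and every \(r(s)\). By
\eqref{eq:exponents}, \(Q\le8e^{2\tau}/\kappa\), so \(|\theta|\le2/Q\).
Lemma~\ref{app:stein} shows that \(s\mapsto u_s\) is continuous on
\([0,s_1]\) and continuously differentiable on \((0,s_1]\), with values in
\(L^Q\). It also shows that for \(s>0\) the difference quotients
\((P_t-1)u_s/t\) converge to \(\cL u_s\) in \(L^Q\). In the matrix setting
these facts are trivial.

We may assume \(f\ne0\), so that \(u_s\ne0\). Differentiating, and using
\(r'/r^2=\lambda c_r^2/2\), we get
\[
  \|u_s\|_r^r\,\frac d{ds}\log\|u_s\|_{r(s)}
  =\frac{\lambda c_r^2}2\Ent(|u_s|^r)
  +\Re\bigl[(1+i\theta)\langle u_s^\sharp,\cL u_s\rangle\bigr].
\]
Apply Lemma~\ref{lem:rotated} with \(T=P_t\), divide by \(t\), and let
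\(t\downarrow0\). By \eqref{eq:lambda} and \eqref{eq:LSI}, the last term is at
most
\[
  -\frac{\lambda c_r^2}2\Bigl(\cE(|u_s|^{r/2})+\cE(|u_s^*|^{r/2})\Bigr)
  \le-\frac{\lambda c_r^2}2\Ent(|u_s|^r).
\]
Here we used that \(|u_s|\) and \(|u_s^*|\) have the same distribution. Thus
\(\|u_s\|_{r(s)}\) is nonincreasing, and the lemma follows by comparing
\(s=0\) with \(s=s_1\).
\end{proof}

\section{Localized terminal energy}\label{sec:energy}

In this section and the next we work under the hypotheses of
Proposition~\ref{prop:AC}. By monotone convergence we may assume that \(f\) is
bounded. Put
\[
  Y=e^{-L/q}P_\tau f,\qquad \delta=L^{-1/2},\qquad
  \sigma=2\delta\kappa q=8\delta\,\frac{q-1}q.
\]
Lemma~\ref{lem:complex} with \(\zeta=0\) gives
\begin{equation}\label{eq:mass}
  \E Y^q\le e^{-L}.
\end{equation}
By \eqref{eq:range}, \(\sigma\le\eps/2\) and \(\sigma\le(q-1)/2\). We move the
exponent slightly away from \(2\) by setting
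\[
  r=q+\sigma\quad\text{if }q>2,\qquad r=q-\sigma\quad\text{if }q<2.
\]
Then \(r>1\) and \(|r-2|\ge\eps\). Our test function is
\[
  h(y)=\min\{y,y^{r-1}\},\qquad k(y)=\int_0^y\sqrt{h'}.
\]
It is nondecreasing and Lipschitz, and its exponent changes at \(y=1\), the
level that we want to study.

\begin{lemma}[Test function algebra]\label{lem:test}
We have \(|c_r^2-\kappa|\le32\delta\), and for all \(y\ge0\):
\begin{enumerate}[label=\textup{(\alph*)}]
\item \(h(y)\le y^\gamma\) whenever \(|\gamma-(q-1)|\le\sigma\), and
\(k(y)^2\le yh(y)\le y^q\);
\item \(k(y)^2\log k(y)^2\ge-2\sqrt L\,y^q\);
\item \(k(y)^2-c_r^2\,yh(y)\ge(\eps^2/18)^2\,\1_{\{y>2\}}\).
\end{enumerate}
\end{lemma}

\begin{proof}
The derivative of \(x\mapsto c_x^2\) is \(4(2-x)/x^3\), which has modulus at
most \(4\) for \(x\ge1\). Since \(\sigma\le8\delta\), the first claim follows.

(a) Every such \(\gamma\) lies between \(1\) and \(r-1\), so
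\(h(y)\le y^\gamma\). The bound \(k(y)^2\le yh(y)\) is \eqref{eq:CS} with
\(x=0\).

For the other two parts we use the explicit values
\[
\begin{array}{c|c|c}
 & k(y)\ \text{for }y\le1 & k(y)\ \text{for }y\ge1\\ \hline
 q>2 & c_ry^{r/2} & c_ry+(1-c_r)(y-1)\\
 q<2 & y & c_ry^{r/2}+(1-c_r)
\end{array}
\]

(b) For \(y\ge1\), use \(x\log x\ge-1\). Let \(0<y\le1\), and recall that
\(y^\beta\log(1/y)\le1/(e\beta)\) for \(\beta>0\). If \(q>2\), then
\(\sigma\ge4\delta\) and \(rc_r^2\le4\), so
\[
  -k^2\log k^2=y^rc_r^2\log c_r^{-2}+rc_r^2\,y^q\,y^\sigma\log(1/y)
  \le(1+4/\sigma)y^q\le2\sqrt L\,y^q.
\]
If \(q<2\), then \(-k^2\log k^2=2y^2\log(1/y)\le y^q/\eps\le\sqrt L\,y^q\).

(c) The table shows that \(k(y)\ge c_r\sqrt{yh(y)}\) for all \(y\), and that
\(k(y)\ge c_r\sqrt{yh(y)}+1-c_r\) for \(y>2\). Finally,
\(1-c_r\ge\frac12(1-2/r)^2\ge\eps^2/18\).
\end{proof}

The next lemma is the main step. Part (a) of Lemma~\ref{lem:test} controls the
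norm of \(h(Y)\) at all the nearby exponents simultaneously, and this lets us
vary the time while the test function stays fixed.

\begin{lemma}[Localized terminal energy]\label{lem:energy}
We have
\[
  2\cE(k(Y))\le\kappa L\,\E[Yh(Y)]+C_\tau\sqrt L\,e^{-L}.
\]
\end{lemma}

\begin{proof}
Define
\[
  G(\zeta)=e^{\kappa L\zeta/2}\,e^{-L/q}\,\E\bigl[h(Y)\,P_{\tau+\zeta}f\bigr].
\]
This function is holomorphic for \(\Re\zeta>-\tau\). Let \(|\zeta|=\delta\).
By \eqref{eq:range}, Lemma~\ref{lem:complex} applies. Write
\(q_\zeta=q(s_\zeta)\), and let \(q_\zeta'\) be the conjugate exponent.

\smallskip\noindent\emph{The norm of the test function.}
We have \(|s_\zeta-\tau|\le2\delta\le1/8\). So \eqref{eq:exponents} gives
\(c_{q(s)}^2\le2\kappa\) for \(s\) between \(\tau\) and \(s_\zeta\), and hence
\(|1/q_\zeta-1/q|\le2\delta\kappa\). Thus \(\gamma=q/q_\zeta'\) satisfies
\(|\gamma-(q-1)|\le\sigma\). Lemma~\ref{lem:test}(a) and \eqref{eq:mass} now
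give
\[
  \E\,h(Y)^{q_\zeta'}\le\E Y^q\le e^{-L}.
\]

\smallskip\noindent\emph{The bound on the circle.}
By H\"older's inequality and Lemma~\ref{lem:complex},
\[
  |G(\zeta)|\le e^{-L}
  \exp\Bigl(L\Bigl[\frac\kappa2\Re\zeta+\frac1{q_\zeta}-\frac1q\Bigr]\Bigr).
\]
Taylor's formula and \eqref{eq:exponents} give
\[
  \frac1{q_\zeta}-\frac1q\le-\frac\kappa2(s_\zeta-\tau)+2\delta^2
  =-\frac\kappa2\Re\zeta+\Bigl(\frac{K_\tau}2+2\Bigr)\delta^2.
\]
The linear terms cancel, and \(L\delta^2=1\). Hence
\(|G(\zeta)|\le C_\tau e^{-L}\) on the circle \(|\zeta|=\delta\).

\smallskip\noindent\emph{Cauchy's estimate.}
It follows that \(|G'(0)|\le C_\tau\sqrt L\,e^{-L}\). On the other hand,
\[
  G'(0)=\frac{\kappa L}2\,\E[Yh(Y)]+\E[h(Y)\cL Y].
\]
Since \(Y\) is bounded and lies in the domain of \(\cL\),
Lemma~\ref{lem:SV} completes the proof.
\end{proof}

\section{Proof of the fixed-time estimate}\label{sec:proof}

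\begin{proof}[Proof of Proposition~\ref{prop:AC}]
By Lemma~\ref{lem:test}(a) and \eqref{eq:mass},
\[
  \E\,k(Y)^2\le\E[Yh(Y)]\le e^{-L}.
\]
Together with Lemma~\ref{lem:test}(b), this gives
\[
  \Ent(k(Y)^2)\ge L\,\E\,k(Y)^2-2\sqrt L\,e^{-L}.
\]
Now apply \eqref{eq:LSI} to \(k(Y)\), use Lemma~\ref{lem:energy}, and divide
by \(L\). We obtain
\[
  \E\bigl[k(Y)^2-\kappa\,Yh(Y)\bigr]\le C_\tau\frac{e^{-L}}{\sqrt L}.
\]
Replacing \(\kappa\) by \(c_r^2\) changes the left side by at most
\(32\delta e^{-L}\). Lemma~\ref{lem:test}(c) therefore yields
\[
  \Bigl(\frac{\eps^2}{18}\Bigr)^2\mu\{Y>2\}
  \le\E\bigl[k(Y)^2-c_r^2\,Yh(Y)\bigr]\le C_\tau\frac{e^{-L}}{\sqrt L}.
  \qedhere
\]
\end{proof}

\section{Proof of the Gaussian comparison}\label{sec:borell}

We first dualize Proposition~\ref{prop:AC}.

\begin{lemma}[Hypercontractivity for indicators]\label{lem:indicator}
Assume \eqref{eq:LSI}. Let \(\tau>0\), \(0<\eps<1/2\) and \(0<\alpha<1\), with
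\(|\alpha-1/2|\ge\eps\). Put \(r=1+(\alpha^{-1}-1)e^{2\tau}\). If
\(\mu(A)=\tail(x)\) with \(x\ge1\), then
\[
  \|P_\tau\1_A\|_r\le C_{\tau,\eps}\,\frac{e^{-\alpha x^2/2}}{1+\alpha x}.
\]
\end{lemma}

\begin{proof}
Put \(L=x^2/2\), so that \(\mu(A)\le e^{-L}/x\). Hypercontractivity gives
\begin{equation}\label{eq:trivial}
  \|P_\tau\1_A\|_r\le\mu(A)^\alpha\le x^{-\alpha}e^{-\alpha L}\le e^{-\alpha L}.
\end{equation}
It remains to prove the bound \(C_{\tau,\eps}e^{-\alpha L}/(\alpha x)\). Let
\(p\) be conjugate to \(r\). Then
\[
  q=\frac1{1-\alpha},\qquad \kappa=4\alpha(1-\alpha),\qquad |q-2|\ge\eps.
\]

Suppose first that the second condition in \eqref{eq:range} fails. Then
\(\alpha(1-\alpha)x\le C_{\tau,\eps}\). If \(\alpha<1/2\), this bounds
\(\alpha x\). If \(\alpha>1/2\), it bounds \((1-\alpha)\log x\). In both cases
\(\alpha x^{1-\alpha}\le C_{\tau,\eps}\), and \eqref{eq:trivial} is enough.

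Now suppose that \eqref{eq:range} holds. Let \(f\ge0\) with \(\|f\|_p\le1\),
and put \(\eta=e^{L/q}\). For \(\lambda\ge\eta\), Proposition~\ref{prop:AC} at
the level \(q\log\lambda\ge L\) gives
\(\mu\{P_\tau f>2\lambda\}\le C_{\tau,\eps}\lambda^{-q}/x\). Since
\(P_\tau f\le2\eta+(P_\tau f-2\eta)_+\), we get
\[
  \E[\1_AP_\tau f]
  \le2\eta\,\mu(A)+2\int_\eta^\infty\mu\{P_\tau f>2\lambda\}\,d\lambda
  \le\frac{2e^{-\alpha L}}x+C_{\tau,\eps}\frac{e^{-\alpha L}}{(q-1)x}.
\]
Use \(q-1\ge\alpha\) and take the supremum over \(f\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:borell}]
Write \(a=\tail(x)\) and \(b=\tail(y)\), so that \(x\le y\). Let \(x_0\ge1\)
be a constant depending on \(\tau\) and \(\eps\), to be chosen below.

The left side of \eqref{eq:two-set} is always at most \(b\). If \(x\le x_0\),
positive correlation gives \(\Lambda_\rho(a,b)\ge\tail(x_0)\,b\). If
\(x\le\rho y\), then \(\Pp\{Z_1>x\mid Z_2\}\ge1/2\) on \(\{Z_2>y\}\), so
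\(\Lambda_\rho(a,b)\ge b/2\). We may therefore assume that
\(x_0<x\le y<x/\rho\).

Define
\[
  \alpha=\frac{x-\rho y}{(1-\rho^2)x},\qquad
  \beta=\frac{y-\rho x}{(1-\rho^2)y}.
\]
Then \(0<\alpha\le1/(1+\rho)\le\beta<1\), and a direct computation gives
\[
  (\alpha^{-1}-1)(\beta^{-1}-1)=\rho^2,\qquad
  \alpha-\frac12=\frac{\cosh\tau-y/x}{2\sinh\tau}.
\]
As \(x\to\infty\), the difference \(\log b/\log a-(y/x)^2\) tends to zero,
uniformly for \(1\le y/x\le1/\rho\). So for large \(x_0\), condition
\eqref{eq:noncritical} bounds \(|\alpha-1/2|\) below in terms of \(\tau\) and
\(\eps\). The same is true of \(\beta-1/2\), since \(1/(1+\rho)>1/2\).

The exponents \(1+(\alpha^{-1}-1)e^\tau\) and \(1+(\beta^{-1}-1)e^\tau\) are
conjugate. H\"older's inequality and Lemma~\ref{lem:indicator} at time
\(\tau/2\) give
\begin{equation}\label{eq:upper}
  \E[\1_AP_\tau\1_B]=\langle P_{\tau/2}\1_A,P_{\tau/2}\1_B\rangle
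  \le C_{\tau,\eps}\,
  \frac{e^{-(\alpha x^2+\beta y^2)/2}}{(1+\alpha x)(1+\beta y)}.
\end{equation}
The joint density \(\varphi_\rho\) of \((Z_1,Z_2)\) satisfies
\[
  \varphi_\rho(x+v,y+w)
  =e^{-(\alpha x^2+\beta y^2)/2}\,e^{-\alpha xv-\beta yw}\,\varphi_\rho(v,w).
\]
Integrate this over \(0\le v\le(1+\alpha x)^{-1}\) and
\(0\le w\le(1+\beta y)^{-1}\). It follows that \(\Lambda_\rho(a,b)\) is at
least \(c_\tau\) times the fraction in \eqref{eq:upper}. This proves
\eqref{eq:two-set}.

When \(A=B\), condition \eqref{eq:noncritical} holds with
\(\eps=\sinh^2\tau\), and \(\alpha=\beta=1/(1+\rho)\). For \(x>x_0\), insert
\(e^{-x^2/2}\asymp ax\) and \(x^2\asymp\log(1/a)\) into \eqref{eq:upper} to
get \eqref{eq:sse}. For \(0\le x\le x_0\), the bound \eqref{eq:sse} is
trivial.
\end{proof}

\section{The exceptional cases}\label{sec:exceptions}

All our examples attach one extra state to the Gaussian line. Let \(\gamma\)
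be the standard Gaussian measure, and let \(U_t\) be the Ornstein--Uhlenbeck
semigroup, with generator \(g''-xg'\). Given \(0<m<1\), an interval \(J\) and
a rate \(\omega>0\), put
\[
  \Omega=\R\sqcup\{*\},\qquad \mu=\frac{\gamma+m\delta_*}{1+m},\qquad
  \lambda=\frac12\log\frac2m,\qquad j(x)=\omega\1_J(x)+\lambda m.
\]
Note that \(\lambda\sqrt m\le1\). Consider the process that follows the
Ornstein--Uhlenbeck diffusion on \(\R\), jumps from \(x\) to \(*\) at rate
\(j(x)\), and jumps from \(*\) into \(dx\) at rate \(m^{-1}j(x)\gamma(dx)\).
It is reversible for \(\mu\), and it leaves \(*\) at the total rate
\[
  R_*=\lambda+\omega\gamma(J)/m.
\]
Let \(P_t^0\) be its semigroup. Its Dirichlet form \(\cE_0\) is given by
\[
  (1+m)\cE_0(g)=\int(g')^2\,d\gamma+\int(g-g(*))^2\,j\,d\gamma.
\]
Finally, let \(P_tf=e^{-6t}P_t^0f+(1-e^{-6t})\E f\). This is a symmetric
Markov semigroup with Dirichlet form \(\cE=\cE_0+6\Var\).

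\begin{lemma}\label{lem:example-LSI}
For every choice of \(m,J,\omega\), the semigroup \((P_t)\) satisfies
\eqref{eq:LSI}.
\end{lemma}

\begin{proof}
Let \(g\) be real with \(\E g^2=1\). Then \(\int g^2\,d\gamma\le2\) and
\(mg(*)^2\le2\). The Gaussian logarithmic Sobolev inequality gives
\[
  (1+m)\Ent(g^2)\le2\int(g')^2\,d\gamma+2\log2+2\lambda m\,g(*)^2.
\]
By Cauchy--Schwarz,
\[
  \lambda m\int(g-g(*))^2\,d\gamma\ge\lambda m\,g(*)^2-4\lambda\sqrt m
  \ge\lambda m\,g(*)^2-4.
\]
By homogeneity, \(\Ent(g^2)\le2\cE_0(g)+10\,\E g^2\) for every real \(g\).
Apply this to \(g-\E g\) and use Lemma~\ref{app:rothaus}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exceptions}]
We use throughout that \(P_\tau f\ge e^{-6\tau}P_\tau^0f\) for \(f\ge0\).

\smallskip\noindent\emph{The case \(p=1\).}
Fix \(m\) so small that \(t_0=\tau-1/\lambda>0\). Take \(J=[x_0,2x_0]\) and
\(\omega=x_0\), and let \(f\) be the density with respect to \(\mu\) of the
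normal law \(N(2x_0e^{t_0},1)\). Let \(x_0\to\infty\).

Until its first jump, the process started from \(f\,d\mu\) equals
\(2x_0e^{t_0-s}\) plus a stationary Ornstein--Uhlenbeck process. With
probability tending to one, this diffusion first reaches \(J\) at time
\(t_0+o(1)\) and lies in \(J\) throughout \([t_0+o(1),t_0+1/2]\). Since
\(\omega\to\infty\), the first jump occurs at time \(t_0+o(1)\) with
probability at least \(e^{-\lambda m\tau}-o(1)\ge e^{-\tau}-o(1)\). Since
\(R_*\to\lambda\), the process then stays at \(*\) until time \(\tau\) with
probability \(e^{-1}+o(1)\).

Thus \(\mu\{*\}P_\tau f(*)\ge c_\tau\) for large \(x_0\). Take
\(\eta=P_\tau f(*)/2\), which tends to infinity as \(m\to0\). This proves (i).

\smallskip\noindent\emph{The case \(q=2\).}
Let \(x_0\) be large in terms of \(\tau\), and choose
\[
  J=[x_0,x_0+1/x_0],\qquad \omega=x_0^{4/3},\qquad r_0=x_0^{-2/3},\qquad
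  m=\frac{\gamma(J)}{r_0}\asymp x_0^{-1/3}e^{-x_0^2/2}.
\]
Then \(\omega\gamma(J)/m=1/r_0\) and \(\lambda=x_0^2/4+O(\log x_0)\). Hence
\begin{equation}\label{eq:exit}
  R_*r\le x_0^2r/4+2\qquad\text{for }0\le r\le r_0.
\end{equation}
Put \(\nu=x_0e^\tau/2\). Let \(f(x)=\exp(\nu x-p\nu^2/2)\) on \(\R\) and
\(f(*)=0\), so that \(\|f\|_p\le1\). For \(x\in J\) and \(0\le r\le r_0\),
\begin{equation}\label{eq:free}
  U_{\tau-r}f(x)=\exp\Bigl(\frac{x_0e^rx}2-\frac{x_0^2(1+e^{2r})}8\Bigr)
  \ge\exp\Bigl(\frac{x_0^2}4+\frac{x_0^2r}4-1\Bigr),
\end{equation}
because \(4e^r-e^{2r}-1\ge2+2r-r^3\) for small \(r\).

Let \(X\) be the Ornstein--Uhlenbeck diffusion started from \(N(\nu,1)\),
which is the normalization of \(f\,d\gamma\). Given \(X_{\tau-r}=x\in J\), the
variable \(X_{\tau-r-s}\) is normal with variance \(1-e^{-2s}\) and mean
\[
  e^{-s}x+x_0e^r\sinh s\ge x_0\cosh s.
\]
For \(s\ge r_0\), this mean lies at distance at least \(x_0s^2/4\) from \(J\).
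For \(s\le r_0\) we use only the maximum of the normal density. In both ranges
\[
  \Pp\{X_{\tau-r-s}\in J\mid X_{\tau-r}=x\}
  \le C_\tau\,x_0^{-1}s^{-1/2}e^{-x_0^2s^3/64}.
\]
The integral over \(s\) is at most \(C_\tau x_0^{-4/3}=C_\tau/\omega\). By
Jensen's inequality,
\begin{equation}\label{eq:survival}
  \E\Bigl[\exp\Bigl(-\int_0^{\tau-r}j(X_s)\,ds\Bigr)\Bigm|X_{\tau-r}=x\Bigr]
  \ge c_\tau.
\end{equation}

Now count only the paths that make their first jump from \(J\) at a time
\(\tau-r\) with \(r\le r_0\), and then stay at \(*\). By
\eqref{eq:exit}--\eqref{eq:survival},
\[
  mP_\tau^0f(*)
  \ge c_\tau\,\omega\int_0^{r_0}e^{-R_*r}\int_JU_{\tau-r}f\,d\gamma\,dr
  \ge c_\tau\,\omega r_0\gamma(J)\,e^{x_0^2/4}
  =c_\tau\,m\,e^{x_0^2/4}.
\]
So \(P_\tau f(*)>\eta\) for \(\eta=c_\tau e^{x_0^2/4}\), with a smaller
constant. Then
\[
  \eta^2\mu\{*\}\ge c_\tau x_0^{-1/3}\ge c_\tau(\log\eta)^{-1/6},
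\]
which proves (ii).

\smallskip\noindent\emph{The critical ratio.}
In the last example, suppose that
\(\E[\1_AP_\tau\1_B]\le M\Lambda_\rho(\mu(A),\mu(B))\) for all \(A,B\). Take
\(B=\{*\}\), and let \(H=(x_1,\infty)\) have Gaussian measure \(m\). Then
\(x_1=x_0+o(1)\). For each half-line \(A=(y,\infty)\), monotonicity of
\(\Lambda_\rho\) gives
\(\Lambda_\rho(\mu(A),\mu(B))\le\int_HU_\tau\1_A\,d\gamma\). The function
\(f\) is a positive mixture of indicators of such half-lines, so
\[
  \mu\{*\}P_\tau f(*)\le M\int_HU_\tau f\,d\gamma
  =Me^{-x_0^2/8}\,\tail(x_1-x_0/2)
  \le CM\frac{e^{-x_1^2/4}}{x_0}\le CM\sqrt{\frac m{x_0}}.
\]
The left side is at least
\(c_\tau me^{x_0^2/4}\ge c_\tau\sqrt m\,x_0^{-1/6}\). Hence
\(M\ge c_\tau x_0^{1/3}\), which is unbounded.
\end{proof}

\section{Discussion}\label{sec:discussion}

\paragraph{Where the gain enters.}
By \eqref{eq:LSI}, a function supported on a set of measure \(e^{-L}\) has
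Rayleigh quotient at least \(L/2\). Lemma~\ref{lem:energy} says that, when
tested against \(h(Y)\), the function \(P_\tau f\) behaves like an
eigenfunction of \(-\cL\) with eigenvalue \(c_q^2L/2\), up to an error of
order \(\sqrt L\). The proof exploits the gap
\[
  \frac L2-\frac{c_q^2L}2=\frac L2\Bigl(1-\frac2q\Bigr)^2.
\]
This gap closes exactly at \(q=2\). The extra state in
Section~\ref{sec:exceptions} has measure about \(e^{-L}\) and exit rate about
\(L/2\), so at \(q=2\) it is in resonance with the Gaussian extremal function.

\paragraph{What is left open.}
At \(q=2\) we prove no positive result. In particular, we do not know whether
\eqref{eq:LSI} always gives the factor \((\log\eta)^{-1/6}\) that
Theorem~\ref{thm:exceptions} allows. Our counterexamples are not tensor
powers, so they say nothing about the cube or about qubits. For the
depolarizing semigroup, the cases \(q=2\) and \(p=1\) are not settled here.
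The second of these is the quantum form of Talagrand's original conjecture,
and Theorem~\ref{thm:exceptions}(i) shows that a proof of it must use more
than \eqref{eq:LSI}.

\appendix

\section{Results quoted in the paper}

\begin{lemma}[Stein's analyticity theorem {\cite[Chapter~III, Theorem~1]{Stein}}]
\label{app:stein}
Let \((P_t)\) be a classical symmetric Markov semigroup, and let
\(2\le Q<\infty\). On \(L^Q\), it extends to a holomorphic semigroup in the
sector \(|\arg z|<\pi/Q\). The extension is bounded and strongly continuous up
to the origin on each smaller closed sector.
\end{lemma}

\begin{lemma}[Rothaus's inequality {\cite{Rothaus}}]\label{app:rothaus}
For every real \(g\in L^2\) of a probability space,
\[
  \Ent(g^2)\le\Ent\bigl((g-\E g)^2\bigr)+2\Var(g).
\]
\end{lemma}

\begin{lemma}[Standard examples]\label{app:examples}
Inequality \eqref{eq:LSI} holds for the Ornstein--Uhlenbeck semigroup and for
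the Boolean heat semigroup \cite{Gross}. It also holds for every tensor power
of the qubit depolarizing semigroup
\(u\mapsto e^{-t}u+(1-e^{-t})(\E u)1\), by differentiating the
hypercontractive inequality of \cite{MO,King} at \(t=0\).
\end{lemma}

\end{document}
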